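# THE OPTIMAL RATE FOR SOLVING RELAXED MONOTONE MULTI-VALUED VARIATIONAL INEQUALITIES ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on a convex body of diameter at most $R$. The cost operator has compact convex values, is $L$-Lipschitz continuous in the Hausdorff distance, and is relaxed monotone on the body. We prove that the best dimension-free guarantee on the gap function after $N$ evaluations is of order $LR^2/\sqrt N$. The lower bound holds on a polytope of dimension $O(N^4)$, for all randomized methods, even if each evaluation returns the whole set. For single-valued operators the optimal order is known to be $LR^2/N$.

## 1. Introduction

Let $C\subset\mathbb R^s$ be a convex body, that is, a compact convex set with nonempty interior, of diameter at most $R$. Let $F:C\to2^{\mathbb R^s}$ have nonempty compact convex values, and let $g:C\to\mathbb R$ be convex and lower semicontinuous. We study the problem of finding $x^*\in C$ and $u^*\in F(x^*)$ with
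$$\langle u^*,y-x^*\rangle+g(y)-g(x^*)\ge0,\quad\forall y\in C.\tag{1.1}$$
Accuracy is measured by Auslender's gap function [3],
$$G(x)=\min_{u\in F(x)}\ \max_{y\in C}\ \{\langle u,x-y\rangle+g(x)-g(y)\},$$
which is nonnegative and vanishes exactly at the solutions.

For $F$ monotone and Lipschitz continuous in the Hausdorff distance, Anh, Thach and Kim [2] studied the scheme
$$\begin{cases}u^k\in F(x^k),\quad y^k=prox_{\lambda_kg}(x^k-\lambda_ku^k),\\ v^k\in F(y^k),\quad\|u^k-v^k\|\le\bar L\|x^k-y^k\|,\\ x^{k+1}=x^k-\gamma_k\rho_k\,[x^k-y^k-\lambda_k(u^k-v^k)].\end{cases}$$
They gave an ergodic estimate of order $N^{-1/2}$ for the dual gap. It is natural to ask whether $N^{-1/2}$ is the true price of a multi-valued cost operator.

Under the literal hypotheses of [2] it is not, because these force $F$ to be single-valued (Kenderov [10]; see Lemma 2.1). For single-valued operators, the rate $1/N$ for the dual gap is due to Nemirovski [13], and to Cai, Gu and He [5] for projection and contraction methods. The same rate holds for $G$ (Cai, Oikonomou and Zheng [6]), and it cannot be improved (Ouyang and Xu [15]).

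The collapse comes from the quantifiers. Lipschitz continuity compares $u\in F(x)$ with *some* element of $F(y)$, whereas monotonicity compares it with *all* of them. Using "some" in both conditions gives *relaxed monotonicity*, which is Donchev's relaxed one-sided Lipschitz condition [7] for $-F$ with constant zero. This class contains truly multi-valued operators, such as the convex hull of finitely many monotone Lipschitz maps. Beyn and Rieger [4] and Rieger and Weth [16] gave linearly convergent methods for unconstrained inclusions of this type, assuming relaxed strong monotonicity with constant larger than $L/2$.

We determine the optimal rate on compact sets without strong monotonicity. For relaxed monotone $L$-Lipschitz operators on $C$, the best dimension-free guarantee on $G$ after $N$ evaluations lies between
$$\frac{c\,LR^2}{\sqrt{N+1}}\qquad\text{and}\qquad\frac{3\sqrt2\,LR^2}{\sqrt{N+1}},\tag{1.2}$$
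where $c>0$ is a very small absolute constant. Thus the exponent $1/2$ is optimal for this class, and no extragradient, contraction or inertial step can improve it. To our knowledge, the best previously published lower bound was the single-valued one, of order $1/N$. We use $G$ because the dual gap need not vanish at solutions in this class, as the constant operator equal to the unit ball shows.

The lower bound is the main result. Its main difficulty is that, on a compact set, a large element of $F(x)$ can be cancelled by the normal cone and so create an easy solution. We start from a nonmonotone Lipschitz map whose approximate zeros are hard to find. We then thicken it into a relaxed monotone operator whose thickness cannot be used at an approximate solution until $N+1$ hidden coordinates have been found.

The nonmonotone map follows the path constructions of Lin and Sternfeld [11], Hirsch, Papadimitriou and Vavasis [9], and Rubinstein [17]. Hiding a chain of constraints behind increasing offsets is a device of Nemirovsky and Yudin [14], and randomizing it is standard [19].

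Section 2 collects definitions and three lemmas. Section 3 proves the upper bound in (1.2), and Section 4 proves the lower bound.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, $Pr_A$ for the metric projection onto $A$, and $\rho$ for the Hausdorff distance. The proximal mapping and the subdifferential are taken relative to $C$:
$$prox_{\lambda g}(y)=\operatorname{argmin}\{\lambda g(x)+\tfrac12\|x-y\|^2:x\in C\},$$
$$\partial g(x)=\{\xi:g(y)\ge g(x)+\langle\xi,y-x\rangle\ \ \forall y\in C\}.$$
If $x=prox_{\lambda g}(y)$, then $(y-x)/\lambda\in\partial g(x)$. The operator $F$ is called

(i) *$L$-Lipschitz continuous*, if $\rho(F(x),F(y))\le L\|x-y\|$ for all $x,y\in C$;

(ii) *monotone*, if $\langle v-u,y-x\rangle\ge0$ for all $x,y\in C$, $u\in F(x)$ and $v\in F(y)$;

(iii) *relaxed monotone*, if for all $x,y\in C$ and $u\in F(x)$ there is $v\in F(y)$ with $\langle v-u,y-x\rangle\ge0$.

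Let $\mathcal F_L(C)$ be the class of operators with nonempty compact convex values that satisfy (i) and (iii). The first lemma is known [10].

**Lemma 2.1.** *An operator satisfying* (i) *and* (ii) *is single-valued.*

*Proof.* Let $x\in\operatorname{int}C$ and $u,u'\in F(x)$. Put $y=x+t(u'-u)\in C$ with $0<t<1/L$ small. Choose $v\in F(y)$ with $\|v-u\|\le Lt\|u'-u\|$. Then
$$0\le\langle v-u',u'-u\rangle\le(Lt-1)\|u'-u\|^2,$$
so $u=u'$. Boundary points follow by continuity. □

For $h\in\mathbb R^s$ define the compact convex set
$$D_L(h)=\{\xi:\|\xi\|\le L\|h\|,\ \langle\xi,h\rangle\ge0\}.$$

**Lemma 2.2.** *An operator $F$ with nonempty compact convex values belongs to $\mathcal F_L(C)$ if and only if*
$$F(y)\cap\big(u+D_L(y-x)\big)\ne\emptyset,\quad\forall x,y\in C,\ u\in F(x).\tag{2.1}$$

*Proof.* Clearly (2.1) implies (i) and (iii). Conversely, fix a unit vector $p$ and put $\sigma(x)=\max_{u\in F(x)}\langle p,u\rangle$. By (i), $\sigma$ is $L$-Lipschitz. By (iii), it is nondecreasing in the direction $p$. Hence the gradients of its mollifications lie in $D_L(p)$.

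For distinct $x,y\in\operatorname{int}C$ and $h=y-x$, the mean value theorem and a passage to the limit give
$$\sigma(y)-\sigma(x)\ge\min_{\xi\in D_L(p)}\langle\xi,h\rangle=\min_{\xi\in D_L(h)}\langle\xi,p\rangle.$$
The equality follows by applying an orthogonal map that exchanges $p$ and $h/\|h\|$. By continuity, the inequality holds for all $x,y\in C$. As $p$ is arbitrary, comparison of support functions yields $F(x)\subset F(y)-D_L(h)$, which is (2.1). □

**Lemma 2.3.** *Let $F$ have a closed graph. Suppose that, whenever $x,x+h\in C$, $h\ne0$ and $u\in F(x)$, there are $\xi\in D_L(h)$ and $t\in(0,1]$ with $u+t\xi\in F(x+th)$. Then* (2.1) *holds.*

*Proof.* The set of $t\in[0,1]$ for which $F(x+th)$ meets $u+tD_L(h)$ is closed and contains $0$. Suppose its maximum $t$ is less than $1$. Apply the hypothesis at $x+th$ with displacement $(1-t)h$. Since $D_L((1-t)h)=(1-t)D_L(h)$ and $tD_L(h)+t'D_L(h)=(t+t')D_L(h)$, we obtain a larger element of the set, a contradiction. □

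## 3. Anchored proximal algorithm

The following method combines nearest-point selections [1, 12] with anchoring at the initial point [8, 18]. Put
$$\alpha_k=\sqrt{\frac2{k+1}},\qquad\mu_k=L\alpha_k,\qquad\lambda_k=\frac{\alpha_k}{L(1+\alpha_k^2)}.$$

**Algorithm 3.1.**

**Step 0.** Take $x^0\in C$ and $u^0\in F(x^0)$. Set $x^1=prox_{g/L}(x^0-u^0/L)$, $\xi^1=L(x^0-x^1)-u^0$ and $k=1$.

**Step 1.** Compute $u^k=Pr_{F(x^k)}\big(-\xi^k-\mu_k(x^k-x^0)\big)$.

**Step 2.** Set
$$y^k=x^k-\lambda_k\big(u^k+\mu_k(x^k-x^0)\big),\quad x^{k+1}=prox_{\lambda_kg}(y^k),\quad\xi^{k+1}=\frac{y^k-x^{k+1}}{\lambda_k}.$$
Increase $k$ by one and go to Step 1.

**Remark 3.2.** We have $\xi^k\in\partial g(x^k)$ for all $k\ge1$. Computing $x^N$ takes $N$ evaluations of $F$.

**Theorem 3.3.** *If $F\in\mathcal F_L(C)$, then $G(x^N)\le3\sqrt2\,LR^2/\sqrt{N+1}$ for all $N\ge1$.*

*Proof.* Put $e^k=u^k+\xi^k+\mu_k(x^k-x^0)$. We show by induction that $\|e^k\|\le2\alpha_kLR$. For $k=1$ we have $u^1=Pr_{F(x^1)}(u^0)$, so $\|e^1\|=\|u^1-u^0\|\le LR$.

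Let $d=(x^k-x^{k+1})/\lambda_k=e^k+\xi^{k+1}-\xi^k$. Monotonicity of $\partial g$ gives $\langle d-e^k,d\rangle\le0$, and hence $\|d\|\le\|e^k\|$. By Lemma 2.2 there is $v\in F(x^{k+1})$ with $v-u^k\in D_L(-\lambda_kd)$. Then
$$\begin{aligned}\|v+\xi^{k+1}+\mu_k(x^{k+1}-x^0)\|^2&=\|(1-\lambda_k\mu_k)d+v-u^k\|^2\\&\le\big[(1-\lambda_k\mu_k)^2+L^2\lambda_k^2\big]\|d\|^2=\frac{\|d\|^2}{1+\alpha_k^2}.\end{aligned}$$
Step 1 minimizes $\|e^{k+1}\|$ over $u^{k+1}\in F(x^{k+1})$, and $\alpha_k/\sqrt{1+\alpha_k^2}=\alpha_{k+2}$. Therefore
$$\|e^{k+1}\|\le(2\alpha_{k+2}+\alpha_k-\alpha_{k+1})LR.$$
This is at most $2\alpha_{k+1}LR$, because
$$\frac{\alpha_k-\alpha_{k+1}}{\alpha_{k+1}-\alpha_{k+2}}=\sqrt{\frac{k+3}{k+1}}\cdot\frac{\sqrt{k+2}+\sqrt{k+3}}{\sqrt{k+1}+\sqrt{k+2}}\le\sqrt2\,\sqrt{\frac32}<2.$$
Finally, $G(x^N)\le R\|u^N+\xi^N\|\le3\alpha_NLR^2$. □

## 4. Lower bound on the rate of convergence

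In this section $g=0$. A *deterministic method with $N$ evaluations* knows $C$, $L$ and $N$. It chooses $w^1,\dots,w^{N+1}\in C$, where $w^k$ is an arbitrary function of the sets $F(w^1),\dots,F(w^{k-1})$, and it returns $w^{N+1}$. A *randomized method* is a random choice of a deterministic one, independent of $F$.

Fix the absolute constants
$$H=130,\qquad\gamma=\frac1{3200},\qquad a=\frac{e^{-4/\gamma}}{300},\qquad b=\frac{\gamma^3}{H^2}.$$
Given $N\ge1$, set
$$K=N+1,\qquad m=\frac Ka,\qquad\delta=\frac a{K+1},\qquad n=K+\Big\lceil\frac{2K^2(1+m)}\delta\Big\rceil.$$
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$ and let $\Delta$ be its convex hull. Define
$$X=\Big\{x\in\mathbb R^n_+:\sum_ix_i\le1\Big\},\quad Z=\Big\{\zeta\in[0,1]^n:\sum_i\zeta_i\le m\Big\},\quad C=X\times\frac1{\sqrt m}Z.$$
We write points of $C$ as $w=(x,\zeta/\sqrt m)$. Both factors lie in the nonnegative part of the unit ball. Hence $C$ is a polytope of diameter at most $2$, and it has nonempty interior.

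We first construct the nonmonotone map. Let $\varphi:\mathbb R\to\Delta$ be the piecewise linear path with $\varphi(j)=e_j$ for $j=1,\dots,K$, constant on $(-\infty,1]$ and on $[K,\infty)$. Let $P$ be its image and let $d(x)=\operatorname{dist}(x,P)$. On $U=\{x\in\mathbb R^n:d(x)<1/5\}$ put
$$\tau(x)=\frac{\sum_{j\le K}j\,(x_j-1/5)_+}{\sum_{j\le K}(x_j-1/5)_+},\qquad\vartheta(x)=\min\{(20d(x)-1)_+,1\},$$
$$T(x)=(1-\vartheta(x))\,\varphi\big(\tau(x)+1-3\min\{20d(x),1\}\big)+\vartheta(x)e_1.$$
Outside $U$ put $T(x)=e_1$. Thus $T(x)=e_1$ whenever $d(x)\ge1/10$. Finally, let $f(x)=x-T(x)$.

**Lemma 4.1.** *The map $f$ is $H$-Lipschitz, and $\|f\|\le2$ on $X$. If $x\in X$ and $x_K\le1/5$, then $\|f(x)\|\ge1/100$.*

*Proof.* Each point of $U$ has a neighbourhood lying at distance less than $1/5$ from one edge $[e_j,e_{j+1}]$. There only the indices $j$ and $j+1$ contribute to $\tau$, and the denominator exceeds $1/10$. Hence $\tau$ is well defined and locally $10$-Lipschitz. Since $\varphi$ is $\sqrt2$-Lipschitz, $T$ is locally, and therefore globally, Lipschitz with constant $\sqrt2(10+60+20)<128$. As $T(x)\in\Delta$, the first two claims follow.

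Direct computation on an edge gives $|\tau(\varphi(t))-t|\le1/5$ for $t\in[1,K]$. Suppose now that $x_K\le1/5$ and $\|f(x)\|<1/100$.

If $T(x)\in P$, then $d(x)<1/100$. So $T(x)=\varphi(t)$ with $\tau(x)+2/5<t\le\tau(x)+1\le K$, and hence $\tau(T(x))>\tau(x)+1/5$. But the segment $[x,T(x)]$ lies in $U$, so these two values of $\tau$ differ by at most $1/10$. This is a contradiction.

If $T(x)\notin P$, then $1/20<d(x)<1/10$, and $T(x)$ is a convex combination of $e_1$ and $\varphi(\tau(x)-2)$. Moreover $\tau(x)>4$, since otherwise both points lie on the first edge. Thus $T(x)_i=0$ for all $i\ge\tau(x)-1$. Since $d(x)<1/10$, one such index has $x_i\ge2/5$. This is again a contradiction. □

Next we define the thickness. For $\zeta\in Z$, $\omega\in\Delta$, $1\le j\le K$ and $1\le i\le n$, put
$$t_j=\zeta_j+j\delta,\qquad\Phi_{ij}=\big(t_j-\zeta_i+\mathbf 1_{\{i\le j\}}\big)_+,\qquad S_j=\sum_{i=1}^n\omega_i\Phi_{ij},$$
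$$r_j(\zeta,\omega)=12+11\big(t_j-\langle\omega,\zeta\rangle\big)+\log\Big(1+\frac{S_j}a\Big).$$
The cost operator is
$$F(w)=\Big\{\big(u+\gamma x,\,-b\sqrt m\,\omega\big):\ \|u\|\le2,\ \omega\in\Delta,\ \|u-f(x)\|\le\gamma r_j(\zeta,\omega)\ \ \forall j\le K\Big\}.\tag{4.1}$$
Each $r_j$ is continuous, is concave in $\omega$, and satisfies
$$r_j\ge1+\log(1+S_j/a)\ge1.\tag{4.2}$$
Hence $F$ has a closed graph and nonempty compact convex values.

Put $\kappa_j=1/(a+S_j)$ and define the vectors
$$A^j=\sum_{i=1}^n\omega_i\big(11+\kappa_j\mathbf 1_{\{\Phi_{ij}>0\}}\big)(e_j-e_i),\qquad B^j=\sum_{i=1}^n(\kappa_j\Phi_{ij}-11\zeta_i)e_i.$$
Then $\|A^j\|\le\sqrt2(11+1/a)\le2/a$. Also, $A^j$ belongs to the cone of feasible directions of $\Delta$ at $\omega$,
$$\mathcal T_\omega=\Big\{\psi:\sum_i\psi_i=0,\ \ \psi_i\ge0\text{ whenever }\omega_i=0\Big\}.$$
For $\zeta+\eta\in Z$ and $\psi\in\mathcal T_\omega$, the subgradient inequality for $(\cdot)_+$ gives, as $t\downarrow0$,
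$$r_j(\zeta+t\eta,\omega+t\psi)\ge r_j(\zeta,\omega)+t\big(\langle A^j,\eta\rangle+\langle B^j,\psi\rangle\big)+o(t).\tag{4.3}$$
The next inequality is the key property of the functions $r_j$.

**Lemma 4.2.** *If $r_j(\zeta,\omega)=r_l(\zeta,\omega)\le4/\gamma$, where possibly $j=l$, then*
$$\langle A^j,B^l\rangle+\langle A^l,B^j\rangle\ge2.$$

*Proof.* By (4.2), $a+S_j\le ae^{4/\gamma}=1/300$. So $\kappa_j\ge300$, $S_j\le1$ and $\kappa_jS_j\le1$, and likewise for $l$. Using $\zeta_j-\zeta_i\le\Phi_{ij}$, we get
$$\begin{aligned}\langle A^j,B^l\rangle&=\sum_i\omega_i\big(11+\kappa_j\mathbf 1_{\{\Phi_{ij}>0\}}\big)\big[\kappa_l\Phi_{jl}-\kappa_l\Phi_{il}-11(\zeta_j-\zeta_i)\big]\\&\ge11\kappa_l\Phi_{jl}-(11+\kappa_j)(\kappa_lS_l+11S_j)\\&\ge11\kappa_l\Phi_{jl}-\kappa_j-143.\end{aligned}\tag{4.4}$$
By symmetry we may assume that $y:=11(t_l-t_j)\ge0$. The equality $r_j=r_l$ means that $\kappa_j=e^{-y}\kappa_l$. We claim that
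$$11(\kappa_l\Phi_{jl}+\kappa_j\Phi_{lj})\ge3\kappa_l.\tag{4.5}$$
If $j\le l$, then $\Phi_{jl}\ge1$ and the claim is clear. If $j>l$, then $11\Phi_{jl}\ge y$ and $11\Phi_{lj}\ge(11-y)_+$. The left side of (4.5) is then at least $\kappa_l[y+e^{-y}(11-y)_+]$. The bracket is at least $3$, because $(3-y)e^y\le e^2<8$ for $0\le y\le3$.

Add (4.4) to its counterpart with $j$ and $l$ exchanged. By (4.5), the sum is at least
$$3\kappa_l-\kappa_j-\kappa_l-286\ge\kappa_l-286\ge2.\qquad\square$$

**Lemma 4.3.** *The operator* (4.1) *belongs to $\mathcal F_{L_0}(C)$, where $L_0=4\sqrt m/a$.*

*Proof.* By Lemma 2.2, it suffices to verify the hypothesis of Lemma 2.3. Fix an element of $F(w)$, given by $(u,\omega)$. Fix also a nonzero displacement $h=(p,\eta/\sqrt m)$ with $w+h\in C$, and put $\sigma=\|p\|$.

Let $J$ be the set of $j$ with $\|u-f(x)\|=\gamma r_j$. If $J$ is empty, then $\xi=(\gamma p,0)$ works by continuity. Otherwise $0<\|u-f(x)\|\le4$, and we put $\nu=(f(x)-u)/\|f(x)-u\|$.

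Let $Q$ be the compact convex set of pairs $(E,\psi)\in\mathbb R\times\mathcal T_\omega$ such that
$$0\le E\le\frac{2\sqrt m}a\|h\|,\qquad\|\psi\|\le\frac{2\gamma\sigma}{ab},\qquad E\sigma+b\langle\psi,\eta\rangle\le\gamma\sigma^2.$$
For $(E,\psi)\in Q$, the vector $\xi=(E\nu+\gamma p,\,-b\sqrt m\,\psi)$ satisfies
$$\|\xi\|\le L_0\|h\|,\qquad\langle\xi,h\rangle\ge\gamma\sigma^2-E\sigma-b\langle\psi,\eta\rangle\ge0.$$
So $\xi\in D_{L_0}(h)$. Moving by $t\xi$ replaces $(u,\omega)$ by $(u+tE\nu,\omega+t\psi)$. For small $t>0$ we have $\|u+tE\nu\|\le2$, $\omega+t\psi\in\Delta$ and
$$\|u+tE\nu-f(x+tp)\|\le\|u-f(x)\|-tE+tH\sigma.$$
In view of (4.3), it is enough to find $(E,\psi)\in Q$ with
$$\gamma\langle A^j,\eta\rangle+\gamma\langle B^j,\psi\rangle+E>H\sigma,\quad\forall j\in J.\tag{4.6}$$

By the minimax theorem, it suffices to satisfy each convex combination of these inequalities separately. So let $(A,B)$ be a convex combination of the pairs $(A^j,B^j)$, $j\in J$. Then $A\in\mathcal T_\omega$ and $\|A\|\le2/a$, and Lemma 4.2 gives $\langle A,B\rangle\ge1$. Put $\theta=\gamma\langle A,\eta\rangle$, so that $|\theta|<2\sqrt m\|h\|/a$. We need a pair in $Q$ with
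$$\theta+\gamma\langle B,\psi\rangle+E>H\sigma.\tag{4.7}$$
If $\sigma=0$, take $\psi=0$ and $E=2\sqrt m\|h\|/a$. If $\sigma>0$, there are three cases.

*Case 1: $\theta>H\sigma$.* Take $E=0$ and $\psi=0$.

*Case 2: $0<\theta\le H\sigma$.* Take $E=0$ and $\psi=\frac{\gamma^2\sigma}{Hb}A$. Then $b\langle\psi,\eta\rangle=\gamma\sigma\theta/H\le\gamma\sigma^2$, so the pair lies in $Q$. The left side of (4.7) is at least $\theta+\gamma^3\sigma/(Hb)=\theta+H\sigma$.

*Case 3: $\theta\le0$.* Take $E=-\theta$ and $\psi=\frac{\gamma\sigma}bA$. Then $E\sigma+b\langle\psi,\eta\rangle=0$, so the pair lies in $Q$. The left side of (4.7) is at least $\gamma^2\sigma/b=H^2\sigma/\gamma>H\sigma$.

This proves (4.6), and hence the lemma. □

**Lemma 4.4.** *If $w\in C$ satisfies $x_K\le\delta$ and $\zeta_K\le\delta$, then $G(w)\ge ab$.*

*Proof.* Take an element of $F(w)$, given by $(u,\omega)$. Its gap is the sum of the nonnegative numbers
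$$G_1=\max_{x'\in X}\langle u+\gamma x,x-x'\rangle,\qquad G_2=b\max_{\zeta'\in Z}\langle\omega,\zeta'-\zeta\rangle.$$
Let $W=\sum_{i\le K}\omega_i(1-\zeta_i)$. Put $\zeta_i'=1$ for $i\le K$ and $\zeta_i'=(1-a)\zeta_i$ for $i>K$. Since $K+(1-a)m=m$, we have $\zeta'\in Z$, and so $G_2\ge b(W-a)$. This settles the case $W\ge2a$.

Let $W<2a$. We have $t_K\le(K+1)\delta=a$ and $S_K\le t_K+W\le3a$. Thus $r_K\le12+11a+\log4\le15$, and
$$\|u+\gamma x-f(x)\|\le16\gamma=\frac1{200}.$$
Taking $x'=T(x)$ and using Lemma 4.1, we obtain
$$G_1\ge\|f(x)\|\Big(\|f(x)\|-\frac1{200}\Big)\ge\frac1{20000}\ge ab.\qquad\square$$

We now hide the coordinates. For a permutation $\pi$ of $\{1,\dots,n\}$, let $F_\pi$ be obtained from $F$ by renaming coordinate $i$ as $\pi(i)$ in both factors. The set $C$ is invariant under this renaming, so $F_\pi\in\mathcal F_{L_0}(C)$. Say that $w\in C$ has *level $j$ for $\pi$* if
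$$x_{\pi(i)}\le\delta\quad\text{and}\quad\zeta_{\pi(i)}\le\delta\qquad\text{for all }j\le i\le K.$$

**Lemma 4.5.** *If $\pi$ and $\pi'$ agree on $\{1,\dots,j\}$ and $w$ has level $j$ for both, then $F_\pi(w)=F_{\pi'}(w)$.*

*Proof.* It suffices to express $F(w)$, at a point of level $j$ for the identity, in a way that does not distinguish among the indices larger than $j$.

For $j<l\le K$ we have $t_l\ge(j+1)\delta\ge t_j$. Hence $\Phi_{il}\ge\Phi_{ij}$ for every $i$, and $r_l\ge r_j$. So only $r_1,\dots,r_j$ are needed in (4.1), and these are symmetric in the indices larger than $j$.

Every edge $[e_i,e_{i+1}]$ of $P$ with $i\ge j$ is at distance at least $1/2-\delta$ from $x$. So $\min\{d(x),1/10\}$ is determined by the path through $e_1,\dots,e_j$. If $d(x)\ge1/10$, then $T(x)=e_1$. Otherwise only indices below $j$ contribute to $\tau(x)$, and $T(x)$ uses $\varphi$ only on $(-\infty,j]$. Thus $f(x)$ is also determined by $x$ and the first $j$ indices. □

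**Theorem 4.6.** *Let $N\ge1$ and $L,R>0$. There is a full-dimensional polytope $C\subset\mathbb R^s$, with $s=O(N^4)$ and diameter at most $R$, that has the following property. For every randomized method with $N$ evaluations there is $F\in\mathcal F_L(C)$ such that, with probability at least $1/2$,*
$$G(w^{N+1})\ge\frac{a^{5/2}b}{16}\cdot\frac{LR^2}{\sqrt{N+1}}.$$

*Proof.* First let $L=L_0$ and $R=2$, with $C$ as above and $s=2n=O(N^4)$. Fix a deterministic method and run it on $F_\pi$, with $\pi$ uniformly random. Let $\mathcal E_k$ be the event that $w^j$ has level $j$ for $\pi$ for all $j\le k$. The event $\mathcal E_0$ is certain.

By Lemma 4.5 and induction, all permutations in $\mathcal E_{k-1}$ with the same values $\pi(1),\dots,\pi(k-1)$ produce the same point $w^k$. This point has at most $(1+m)/\delta$ indices $i$ with $x_i>\delta$ or $\zeta_i>\delta$. Conditionally on $\pi(1),\dots,\pi(k-1)$ alone, each of $\pi(k),\dots,\pi(K)$ is uniform on at least $n-K$ indices. Therefore
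$$\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le\frac{K(1+m)}{\delta(n-K)}\le\frac1{2K},$$
and $\mathbb P(\mathcal E_K)\ge1/2$. On $\mathcal E_K$, Lemma 4.4 gives $G(w^{N+1})\ge ab$.

For a randomized method, average over its randomness. Then some fixed $\pi$ gives $G(w^{N+1})\ge ab$ with probability at least $1/2$.

For general $L$ and $R$, replace $C$ by $(R/2)C$ and $F_\pi$ by $w\mapsto\frac{LR}{2L_0}F_\pi(2w/R)$. The new operator is relaxed monotone and $L$-Lipschitz, and all gaps are multiplied by $LR^2/(4L_0)$. Since $L_0=4a^{-3/2}\sqrt{N+1}$, the theorem follows. □

Theorems 3.3 and 4.6 give (1.2) for the expected gap, with $c=a^{5/2}b/32$. We have not tried to optimize this constant.

**Remark 4.7.** (i) The residual $\operatorname{dist}(0,F(x)+\partial g(x))$ is at least $G(x)/R$, and the proof of Theorem 3.3 bounds it at $x^N$ by $3\alpha_NLR$. Its optimal order is therefore $LR/\sqrt N$.

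(ii) The extension $F\circ Pr_C$ is $L$-Lipschitz on $\mathbb R^s$ and reveals no further information. So Theorem 4.6 also covers methods that evaluate at infeasible points, for operators that are Lipschitz on $\mathbb R^s$ and relaxed monotone on $C$.

(iii) We do not know whether the same lower bound holds when relaxed monotonicity is required on all of $\mathbb R^s$, or when $C$ is a Euclidean ball.
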